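\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,enumitem}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\bF}{\mathbb F}
\newcommand{\bG}{\mathbb G}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ind}[1]{\mathbf 1_{#1}}

\title{Selecting Preemption by Small Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preemption games often have many subgame perfect equilibria, including Pareto superior ones in which the firms tacitly agree to delay investment. This paper shows that arbitrarily small public shocks can destroy all such delay. Any number of firms can invest in the same project, revenues are general stochastic streams that fall with the number of investors, and ties are broken by a fair lottery. Suppose that information jumps only at isolated dates, and that the last firm would initially wait and then invest with smooth pasting or never. If each step by which competition lowers the gain from investment is subject to an independent, log-normal and mean-reverting shock of any positive volatility, then all equilibria, pure or mixed, have the investment dates and payoffs of full preemption. For two firms, waiting in the preemption region is ruled out under arbitrary asymmetry and tie-breaking. As firms become small, the unique outcome converges to the perfectly competitive one. Without the shocks, the standard model with geometric Brownian motion, many firms and any degree of business stealing instead obeys a folk theorem.
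\end{abstract}

\section{Introduction}\label{sec:intro}

When several firms hold options on the same irreversible investment, each has a reason to move before the others. \cite{FT85} show that this race can advance the first investment until leading is no better than following. They also show that it need not. If an investment hurts the rival's existing business, there can be further subgame perfect equilibria in which nobody moves until much later, and both firms prefer them.

The theory of real option games has inherited this multiplicity. Delay is read as tacit collusion and is often singled out by Pareto dominance \citep[see][]{Weeds02,PK06,BLM12}. \cite{Steg18a} analyzes the duopoly for general stochastic revenue streams, constructs equilibria with preemption, and finds still more equilibria that avoid it. Whether competition destroys the option value of waiting thus depends on which equilibrium one picks.

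This paper gives a reason to pick preemption. Call the revenue that an investor loses when one more rival invests a \emph{premium}. We multiply each premium by an independent, mean-reverting, log-normal factor with mean one and arbitrarily small volatility. Everything remains publicly observed, and the firms can act at any time. The perturbed game then has essentially one equilibrium outcome, in which each investment is made as soon as it carries a first-mover advantage.

The mechanism has two parts. First, a premium is with tiny probability so high for a short while that the firms cannot all be induced to wait, because not all of them can collect it. Second, a phase of waiting cannot end foreseeably while there is a first-mover advantage, because somebody would invest just before. From every state with a first-mover advantage, the shock can travel continuously to such a boom while the advantage persists. Waiting would have to end along the way, but there is no point at which it can. Hence it cannot begin.

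We use this mechanism to answer three questions.
\begin{itemize}
\item \emph{When is the outcome unique?} Theorem \ref{thm:main} gives unique investment dates and payoffs for any number of firms with identical projects, arbitrary exposure to business stealing, and ties broken by a fair lottery. It covers mixed and history-dependent strategies. It requires that information jumps only at isolated dates, and that the last firm would initially wait and then invest with smooth pasting or never. No Markov structure is needed.
\item \emph{Does the selection depend on symmetry, tie-breaking or exact optimization?} For two firms it does not. With isolated jumps, even approximately rational firms cannot wait while both have a sizable first-mover advantage (Theorem \ref{thm:duo}).
\item \emph{Do many firms behave competitively?} Under the conditions of Theorem \ref{thm:main}, all equilibria converge to the myopic investment path of \cite{Leahy93}, although the shocks average out (Theorem \ref{thm:limit}). Without the shocks this fails. In the standard model with geometric Brownian motion and any business stealing, many firms can sustain a wide range of delays (Proposition \ref{prop:folk}).
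\end{itemize}

The closest work is that of Steg. The revenue-stream framework, the argument that a laggard loses nothing by waiting, and the observation that the risk of drifting into preemption feeds back on earlier decisions are from \cite{Steg18a}. For symmetric two-player games, \citet[Theorem 8.2]{Steg18b} iterates such feedback to find where preemption is inevitable in payoff-symmetric equilibria. We show that after a small perturbation it is inevitable wherever it is possible, and we carry this through all stages of an oligopoly. The second part of our mechanism is the preemption argument of \cite{FT85}. The idea that waiting may leave too little to share also appears in \citet[Remark 2.12]{CO26}.

Preemption among many firms has been solved for market entry, where there is no existing business to protect, by \cite{ASD14} without uncertainty and by \cite{BHK09} and \cite{Rossetto25} in real option models. Our construction extends their backward recursion to general revenue streams. Competitive limits are known for open-loop equilibria with divisible capacity \citep{Grenadier02,BP09,Steg12}. Selection by contagion from remote states goes back to \cite{Rubinstein89} and \cite{CvD93}, who use private information, and to \cite{FP00} and \cite{BFP01}, who combine public shocks with frictions in changing actions. We need neither private information nor frictions.

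Section \ref{sec:model} presents the model. Section \ref{sec:eql} constructs the preemption equilibrium and states the uniqueness theorem. Section \ref{sec:appl} treats asymmetric duopolies and large industries, and Section \ref{sec:conc} concludes. Appendix \ref{app:tech} contains technical results, including the contagion argument, and Appendix \ref{app:proofs} all other proofs.

\section{The model}\label{sec:model}

There are $n\geq2$ firms, each of which can make one irreversible investment. A firm is a \emph{laggard} until it has done so and an \emph{investor} afterwards. Information about the market is given by a filtration $\bF^0$ on a probability space $(\Omega,\F,P)$. All filtrations satisfy the usual conditions, and all revenues are discounted to time $0$ and net of capitalized investment costs. Fix $p>1$. A \emph{revenue stream} is a right-continuous adapted process $f$ such that $\int_0^\infty|f_t|\,dt\in L^p$ and $\sup_{t\leq T}|f_t|\in L^1$ for every $T<\infty$. We often omit the variable in time integrals.

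While there are $k$ investors, firm $i$ earns the stream $a^i_k$ as a laggard and $a^i_k+h_k$ as an investor. The $a^i_k$ describe its existing business, which is hurt by investments:
\begin{equation}\label{a}
a^i_0\geq a^i_1\geq\dots\geq a^i_{n-1}=a^i_n=0.
\end{equation}
The two equalities are normalizations, which make $h_n$ the gain of the last investor. The project is the same for all firms and yields
\begin{equation}\label{h}
h_k=h_n+\sum_{j=k}^{n-1}Z^j\delta_j,\qquad Z^j_t=\exp\bigl(\eps Y^j_t-\eps^2/2\bigr).
\end{equation}
Here the $a^i_k$, $h_n$ and the \emph{premia} $\delta_j>0$ are $\bF^0$-adapted revenue streams. The \emph{shocks} $Y^1,\dots,Y^{n-1}$ are stationary Ornstein--Uhlenbeck processes with standard normal marginals and any rate of mean reversion $\kappa>0$. They are independent of each other and of $\F^0_\infty$. Let $\bF$ be generated by $\bF^0$ and the shocks, and write $E_t=E[\,\cdot\mid\F_t]$.

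For $\eps=0$, \eqref{h} only says that $h_1>\dots>h_n$. This is the \emph{unperturbed} model. For $n=2$ it contains the symmetric model of \cite{Steg18a} with a strict monopoly premium and streams as regular as above, by $a_0=\pi^0-\pi^F$, $h_1=\pi^L-\pi^F$ and $h_2=\pi^B-\pi^F$. The perturbation preserves expected revenues, and $E\int_0^\infty|Z^j-1|\delta_j\to0$ as $\eps\to0$.

\subsection{The investment timing game}

As in \cite{RS17} and \cite{Steg18a}, a laggard plans a date at which to invest unless somebody else invests before. To allow mixing, firm $i$ privately observes a uniform random variable $\xi^i_k$ when it competes for the $k$-th investment. These draws are independent of each other and of $\F_\infty$. We let them become public after that investment. Thus public information after $k$ investments is the filtration $\bG^k$ obtained by adding all $\xi^i_l$ with $l\leq k$ to $\F_0$. Write $\bG=\bG^n$.

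A \emph{history} $H$ with $k-1$ investments lists $k-1$ distinct firms and their investment dates, which are ordered $\bG^{k-1}$-stopping times. A \emph{subgame} $(H,\vt)$ adds a $\bG^{k-1}$-stopping time $\vt$ not preceding these dates. A \emph{plan} of laggard $i$ in this subgame is a stopping time $\tau^i\geq\vt$ of $\bG^{k-1}$ enlarged by $\xi^i_k$. It is \emph{pure} if it does not use $\xi^i_k$. A \emph{strategy} specifies a plan for every subgame in which the firm is a laggard. If two subgames list the same firms, then the plans must agree on the event that all their dates agree.

The next investment occurs at $\tau=\min_i\tau^i$. If several plans are minimal, a fair lottery picks one of these firms, as in \cite{Grenadier96} and \cite{ASD14}. Laggard $l$ therefore invests with probability $p^l=\ind{\tau^l=\tau}/\#\{i:\tau^i=\tau\}$. Then the subgame $((H,l,\tau),\tau)$ begins, so the other firms can follow at the same instant.

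A single remaining laggard faces an optimal stopping problem. Following \cite{Steg18a}, we let it invest at the latest stopping time $\tau_n(\vt)\geq\vt$ that maximizes the conditional expectation of $\int_\tau^\infty h_n$.

\subsection{Payoffs and equilibrium}

Payoffs count revenues from the start of a subgame. When all firms have invested, each gets $E_\vt\int_\vt^\infty h_n$. After a history $H$ with $k-1<n$ investments, under which firm $i$ earns the stream $\pi^i_H$, its payoff is
\begin{equation}\label{U}
U^i(H,\vt)=E\Bigl[\int_\vt^\tau\pi^i_H+\Xi^i\Bigm|\G^{k-1}_\vt\Bigr],\qquad \Xi^i=\sum_lp^l\,U^i\bigl((H,l,\tau),\tau\bigr).
\end{equation}
Payoffs from date $\infty$ on are zero. By induction, payoffs in two subgames that list the same firms agree where all their dates agree.

A strategy profile is an \emph{equilibrium} if in no subgame a laggard can increase \eqref{U} with positive probability by changing its plan. The equilibria that we construct are pure and \emph{time consistent}: the plans for $(H,\vt)$ and $(H,\vt')$ agree where $\vt'$ lies between $\vt$ and the former plan. They are thus subgame perfect in the sense of \cite{Steg18a}. The uniqueness results do not use time consistency, so they hold however it is imposed on mixed plans.

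\section{Equilibrium characterization}\label{sec:eql}

We first construct an equilibrium in which every first-mover advantage is fought for. Then we show that the shocks leave no other outcome.

\subsection{Sufficient equilibrium conditions}

Put $D_n=0$ and $c_k=(n-k-1)/(n-k)$. For $k=n-1,\dots,1$ define
\begin{align}
D_k(t)&=E_t\Bigl[\int_t^{\tau_{k+1}(t)}h_k+c_kD_{k+1}\bigl(\tau_{k+1}(t)\bigr)\Bigr],\label{D}\\
\tau_k(t)&=\inf\{u\geq t: D_k(u)>0\}\wedge\tau_{k+1}(t).\label{tau}
\end{align}
$D_k$ is the first-mover advantage in the race for the $k$-th investment. The winner earns $h_k$ more than a loser until the next investment. A given loser then also loses the next race with probability $c_k$, in which case the next advantage applies.

The associated values of a laggard and of an investor are given by $V^i_n(t)=W^i_n(t)=E_t\int_t^\infty h_n$ and
\begin{align}
V^i_{k-1}(t)&=E_t\Bigl[\int_t^{\tau_k(t)}a^i_{k-1}+V^i_k(\tau_k(t))+\frac{D_k(\tau_k(t))}{n-k+1}\Bigr],&&k\geq1,\label{V}\\
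W^i_{k-1}(t)&=E_t\Bigl[\int_t^{\tau_k(t)}(a^i_{k-1}+h_{k-1})+W^i_k(\tau_k(t))\Bigr],&&k\geq2.\label{W}
\end{align}
All these processes are set to zero at $\infty$. By Lemma \ref{lem:reg} they have right-continuous versions, and $W^i_k-V^i_k=D_k$.

\begin{proposition}\label{prop:exist}
For any $\bF^0$ and $\eps\geq0$, it is a pure, time-consistent equilibrium that all laggards plan $\tau_k(\vt)$ in every subgame $(H,\vt)$ with $k-1$ investments. Laggards then get $V^i_{k-1}(\vt)$ and investors $W^i_{k-1}(\vt)$. The $k$-th investment occurs at $T_k:=\tau_k(0)$.
\end{proposition}

We call this the \emph{preemption equilibrium}. Before $\tau_k$, investing is no better than seeing a rival invest, which by \eqref{a} is no better than seeing nobody invest. The dates $T_k$ do not depend on the $a^i_k$. The firms disregard the damage to their existing business, which is why they may all prefer to delay.

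\subsection{Necessary equilibrium conditions}

Uniqueness requires two conditions on the unperturbed model. The first concerns information.
\begin{enumerate}[label={\rm(A\arabic*)}]
\item\label{A1} There is a sequence of $\bF^0$-stopping times increasing to $\infty$, the \emph{news dates}, outside of which every $\bF^0$-martingale is continuous.
\end{enumerate}
This admits any number of Brownian factors, compound Poisson jumps, finite-state regime switches and scheduled announcements. Some of them may be mere public signals.

The second condition concerns the last firm. Let
\[
O_t=-E_t\int_t^{\tau_n(t)}h_n,\qquad \Lambda_t=E_t\int_t^{\tau_n(t)}\delta_{n-1}
\]
be its option value of waiting and the premium that each of its rivals expects in the meantime.
\begin{enumerate}[label={\rm(A\arabic*)},start=2]
\item\label{A2} For every $s\geq0$, $\inf\{O_t/\Lambda_t: s\leq t<\tau_n(s)\}=0$ a.s.\ on $\{s<\tau_n(s)<\infty\}$.
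\end{enumerate}
This is a form of smooth pasting. It is vacuous if the market never has room for all $n$ firms, e.g.\ if $h_n\leq0$. It holds for deterministic continuous streams, because $h_n$ vanishes at an interior optimum. It also holds for the usual geometric Brownian motion model; see Section \ref{subsec:gbm}.

\begin{theorem}\label{thm:main}
Assume \ref{A1}, \ref{A2} and $\tau_n(0)>0$ a.s., and let $\eps>0$. Then in every equilibrium, pure or mixed, the $k$-th investment occurs at $T_k$ a.s.\ for all $k=1,\dots,n$, and firm $i$'s payoff is $V^i_0(0)$.
\end{theorem}

There is no restriction on the size of the $a^i_k$. However much the firms would gain from delay, and however small $\eps$ is, they cannot postpone a single investment.

The proof applies the mechanism of Section \ref{sec:intro} to each race, starting from the last one. With three or more firms there is an additional difficulty, because later play could be used to reward waiting and to punish early investment. The induction must therefore determine the continuation payoffs of investors as well as laggards. The shocks help here, too. They remove the indifferences that would let laggards shift an investment at no cost to themselves.

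The mechanism has no force at dates with $t=\tau_n(t)$. Any investment would then be followed at once by all others, so there is no first-mover advantage. Condition \ref{A2} ensures that at most one laggard is left when such a date is reached.

For small shocks, the selected outcome is close to the preemption outcome of the unperturbed model, under the following conditions. Superscripts indicate $\eps$.

\begin{proposition}\label{prop:stable}
Suppose that all $\bF^0$-martingales are continuous and that $D^0_k<0$ on $[0,T^0_k)$ a.s.\ for all $k<n$. Then $T^\eps_k\to T^0_k$ in probability, in $[0,\infty]$, as $\eps\to0$.
\end{proposition}

\section{Applications}\label{sec:appl}

We first apply the contagion argument to the asymmetric duopoly of \cite{Steg18a}. Then we compare large industries with and without shocks.

\subsection{Two asymmetric firms}\label{subsec:duo}

Firm $i\in\{1,2\}$ now earns $\pi^{0i}$ before any investment, $\pi^{Li}$ as the only investor, $\pi^{Fi}$ as the only laggard, and $\pi^{Bi}$ when both have invested. Let $\pi^{Li}=\pi^{Bi}+Z\delta^i$ with a single shock $Z=Z^1$, where $\pi^{0i}$, $\pi^{Fi}$, $\pi^{Bi}$ and $\delta^i>0$ are $\bF^0$-adapted revenue streams. No other order is imposed. Let $\tau^i_F(t)$ be firm $i$'s latest optimal time to follow. With $j\neq i$, its payoffs from simultaneous investment, from following and from leading at $t$ are
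\begin{gather*}
M^i_t=\int_0^t\pi^{0i}+E_t\int_t^\infty\pi^{Bi},\\
F^i_t=M^i_t+E_t\int_t^{\tau^i_F(t)}(\pi^{Fi}-\pi^{Bi})\geq M^i_t,\qquad
L^i_t=M^i_t+E_t\int_t^{\tau^j_F(t)}Z\delta^i.
\end{gather*}
These processes are right-continuous \citep[Lemma A.4]{Steg18a}. The payoffs at a tie may be any progressively measurable process with values in the convex hull of $(L^1,F^2)$, $(F^1,L^2)$, $(F^1,F^2)$ and $(M^1,M^2)$. This covers lotteries, priority rules, simultaneous investment and the rule of \cite{Steg18a}.

Consider two possibly mixed plans for the subgame at an $\bF$-stopping time $\vt$. Let $\tau$ be their minimum and $\Xi^i$ firm $i$'s resulting payoff at $\tau$. Call the plans \emph{$\eta$-stable}, for $\eta\geq0$, if for $i=1,2$ and all but countably many $t$,
\begin{equation}\label{stable}
E\bigl[\ind{B}(L^i_t-\Xi^i)\bigr]\leq\eta P[B]\quad\text{for all }B=A\cap\{\vt\leq t<\tau\},\ A\in\F_t.
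\end{equation}
That is, a waiting firm cannot expect to gain more than $\eta$ by investing at once.

\begin{theorem}\label{thm:duo}
Assume \ref{A1} and $\eps>0$. If the plans are $\eta$-stable, then a.s.
\[
\tau\leq\inf\bigl\{t\geq\vt: L^i_t-F^i_t>2\eta\text{ for }i=1,2\bigr\}.
\]
Equilibrium plans are $0$-stable. Hence in every equilibrium, some firm invests no later than when the preemption region $\{L^1>F^1\}\cap\{L^2>F^2\}$ is reached.
\end{theorem}

The shock does not affect $F^i$ and changes $L^i_t$ by at most $E_t\int_0^\infty|Z-1|\delta^i$. By Doob's inequality, this bound vanishes uniformly in $t$ in probability as $\eps\to0$. Let $\tau_{\mathcal P}$ be the first hitting time of the \emph{unperturbed} preemption region. For any choice of equilibria of the perturbed games, the first investment dates thus satisfy
\begin{equation}\label{limitduo}
P[\tau^\eps>\tau_{\mathcal P}+u]\to0\quad\text{as }\eps\to0,\text{ for every }u>0.
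\end{equation}

For example, take the model of \cite{PK06} with demand starting below a non-empty preemption region. By \eqref{limitduo}, none of the joint investment equilibria in \citet[Proposition 4.3]{Steg18a} is a limit of equilibria with shocks. The same holds for those sequential equilibria in his Proposition 4.4 in which the firms wait until demand has crossed the preemption region.

\subsection{Many small firms}\label{subsec:many}

For $q\in[0,1]$, let $h(\cdot,q)$ be an $\bF^0$-adapted revenue stream that gives the gain from investment when a fraction $q$ of the firms has invested. Assume that $h(t,q)$ is continuous and strictly decreasing in $q$. The industry with $n$ firms has
\begin{equation}\label{large}
h_n=h(\cdot,1),\qquad\delta_j=h\bigl(\cdot,\tfrac jn\bigr)-h\bigl(\cdot,\tfrac{j+1}n\bigr),
\end{equation}
and any existing businesses that satisfy \eqref{a}.

A myopic firm at position $q$ ignores all later investments. It invests at the latest maximizer $T^*(q)$ of $E\int_\tau^\infty h(\cdot,q)$. The resulting fraction of investors is
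\[
Q_t=\sup\{q\in\mathbb Q\cap(0,1):T^*(q)\leq t\},\qquad\sup\emptyset=0.
\]
This is the path that \cite{Leahy93} and \cite{BK97} identify with perfect competition. Preemption brings each firm close to myopic behavior.

\begin{lemma}\label{lem:myopic}
In the model of Section \ref{sec:model}, for every $k$ and every stopping time $\nu$,
\[
E\int_{T_k}^\infty h_k\geq E\int_\nu^\infty h_k-\Delta,\qquad\text{where }\Delta=E\int_0^\infty\max_{j<n}(h_j-h_{j+1}).
\]
\end{lemma}

The loss is bounded by a single premium. It does not accumulate over the later races on which $T_k$ depends.

\begin{theorem}\label{thm:limit}
Consider \eqref{large} with a fixed $\eps\geq0$, and let $N^n_t$ be the number of investors at $t$ in the preemption equilibrium. Then
\[
E\int_0^T\bigl|N^n_t/n-Q_t\bigr|\,dt\to0\quad\text{as }n\to\infty,\text{ for every }T<\infty.
\]
If $\eps>0$, $T^*(1)>0$ a.s., and \ref{A1} and \ref{A2} hold for every $n$, then the same is true for every sequence of equilibria.
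\end{theorem}

The limit $Q$ is the competitive path of the \emph{unperturbed} market. By a law of large numbers, the shocks disappear from the revenues as $n$ grows, but they still select the equilibrium for every $n$.

\subsection{The standard model without shocks}\label{subsec:gbm}

Let $dx_t=\mu x_t\,dt+\sigma x_t\,dB_t$ with $x_0>0$, $\sigma>0$ and $r>\max\{\mu,0\}$, and let the Brownian motion $B$ generate $\bF^0$. Specify \eqref{large} by
\begin{equation}\label{gbm}
h(t,q)=e^{-rt}\bigl(d(q)x_t-rI\bigr),\qquad a^i_k(t)=\gamma e^{-rt}x_t\,\frac{n-1-k}{n}\quad(k<n),
\end{equation}
where $d>0$ is continuous and strictly decreasing, $I>0$ is the investment cost, and $\gamma\geq0$ measures business stealing. Let $\beta>1$ solve $\frac12\sigma^2\beta(\beta-1)+\mu\beta=r$. Then $T^*(q)$ is the first time that $x_t$ is at least
\[
x^*(q)=\frac{\beta}{\beta-1}\cdot\frac{(r-\mu)I}{d(q)}.
\]
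The function $\psi_k(x)=x^{-\beta}\bigl(d(k/n)x/(r-\mu)-I\bigr)$ increases strictly up to $x^*(k/n)$ and decreases strictly afterwards.

For $\eps=0$, the preemption equilibrium has thresholds $\hat x_k$ as in \cite{BHK09}. Here $\hat x_n=x^*(1)$, and $\hat x_k$ is the smallest solution of $\psi_k(x)=\psi_k(\hat x_{k+1})$. Indeed, backward induction in \eqref{D} gives
\begin{equation}\label{Dgbm}
D_k(t)=e^{-rt}x_t^\beta\bigl(\psi_k(x_t)-\psi_k(\hat x_{k+1})\bigr)\quad\text{if }x_t\leq\hat x_{k+1},
\end{equation}
which is negative below $\hat x_k$, zero at $\hat x_k$, and positive on $(\hat x_k,\hat x_{k+1})$. The induction also gives $\psi_k(\hat x_k)>0$, so that
\begin{equation}\label{bounds}
\underline x:=(r-\mu)I/d(0)<\hat x_k\leq x^*(k/n).
\end{equation}

For $x_t<\hat x_n$ we have $O_t=e^{-rt}x_t^\beta(\psi_n(\hat x_n)-\psi_n(x_t))$, which vanishes quadratically at $\hat x_n$. In contrast, $\Lambda_t$ is a positive multiple of
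\begin{equation}\label{Psi}
E_t\int_t^{\tau_n(t)}e^{-ru}x_u\,du=e^{-rt}\Psi(x_t),\qquad\Psi(x)=\frac{x-x^*(1)\,(x/x^*(1))^\beta}{r-\mu},
\end{equation}
which vanishes only linearly. So \ref{A2} holds. If $x_0<x^*(1)$, then Theorems \ref{thm:main} and \ref{thm:limit} apply for every $\eps>0$. By Proposition \ref{prop:stable}, the selected dates converge as $\eps\to0$ to those given by the thresholds $\hat x_k$. At $\eps=0$ itself, however, there are many other outcomes.

\begin{proposition}\label{prop:folk}
Consider \eqref{gbm} with $\eps=0$ and $\gamma>0$, and let $b\in(0,1)$. The following holds for all sufficiently large $n$. For any thresholds $\bar x_1\leq\dots\leq\bar x_n$ with
\[
\bar x_k\geq x^*(k/n)\text{ for all }k\qquad\text{and}\qquad\bar x_k=x^*(1)\text{ for all }k>(1-b)n,
\]
there is a pure, time-consistent equilibrium in which the $k$-th investment occurs as soon as $x_t\geq\bar x_k$.
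\end{proposition}

In particular, all firms can wait until a competitive industry would have completed its last investment. A firm that invests too early triggers the preemption equilibrium. It gains at most one premium, which vanishes as $n$ grows, but it loses business to a fixed fraction of the industry. A large number of firms is therefore not enough to guarantee the competitive outcome.

\section{Conclusion}\label{sec:conc}

Under the conditions of Theorem \ref{thm:main}, a model with tacit collusion is arbitrarily close to models in which preemption is the only outcome. Choosing the Pareto dominant equilibrium thus amounts to an assumption about extremely unlikely states. Once small shocks to the premia are admitted, investment dates follow from the recursion \eqref{D}--\eqref{tau}, and perfect competition emerges from subgame perfect play as firms become small.

The proofs use that the shocks are continuous and unbounded. The uniqueness results do not cover information with infinitely many jumps in finite time. For three or more firms, they also leave open the case of different investment costs and that of ties which result in simultaneous investment.

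\appendix
\section{Technical results}\label{app:tech}

Enlarging a filtration by independent information preserves its martingales, and hence optional projections and Snell envelopes. We use this without mention for $\bF^0\subset\bF\subset\bG$ and the intermediate filtrations below.

\subsection{Regularity}

\begin{lemma}\label{lem:reg}
Versions can be chosen such that the following hold.
\begin{enumerate}
\item The map $t\mapsto\tau_k(t)$ is nondecreasing and right-continuous, and $\tau_k(u)=\tau_k(t)$ for $t\leq u\leq\tau_k(t)$. If $\vt$ is a stopping time, then so is $\tau_k(\vt)$.
\item $D_k$, $V^i_k$ and $W^i_k$ are right-continuous, and the suprema of their absolute values are bounded in $L^p$, locally uniformly in $\eps$. Equations \eqref{D}, \eqref{V} and \eqref{W} hold at all $\bG$-stopping times, and $W^i_k-V^i_k=D_k$.
\item $D_k(\tau_k(\vt))\geq0$ for every $\bG$-stopping time $\vt$.
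\item Under \ref{A1}, every uniformly integrable $\bF$-martingale is continuous except at news dates.
\end{enumerate}
\end{lemma}

\begin{proof}
The increasing part $A$ of the Snell envelope of $-\int_0^\cdot h_n$ is continuous, and $\tau_n(t)=\inf\{u\geq t:A_u>A_t\}$ \citep[proof of Lemma A.4]{Steg18a}. This gives the path properties in (i) for $k=n$. The claim on stopping times always follows from them by approximating $\vt$ from above by discrete stopping times.

Minkowski's inequality, applied conditionally on $\F^0_\infty$, gives $\|\int_0^\infty Z^j\delta_j\|_p\leq\|Z^j_0\|_p\|\int_0^\infty\delta_j\|_p$. If (i) and (ii) hold for $k+1$, then the expressions inside the expectations that define $D_k$, $V^i_k$ and $W^i_k$ are right-continuous in $t$ and dominated by a variable in $L^p$. The same is true for $W^i_n$. The optional projection of such a process is right-continuous \citep[VI.47 and VI.50]{DM82}, and Doob's inequality bounds its supremum. Subtracting \eqref{V} from \eqref{W} gives \eqref{D}. This proves (ii) for $k$. As $D_k$ is right-continuous, $t\mapsto\inf\{u\geq t:D_k(u)>0\}$ has the path properties in (i), and so has its minimum with $\tau_{k+1}$.

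For (iii), use right-continuity where $\tau_k(\vt)<\tau_{k+1}(\vt)$. Elsewhere $D_k=c_kD_{k+1}\geq0$ at $\tau_k(\vt)$, by \eqref{D} and induction.

For (iv), let $\chi$ and $\chi'$ be bounded and measurable with respect to $\F^0_\infty$ and the shocks, respectively. Then $E_t[\chi\chi']$ is the product of an $\bF^0$-martingale and a continuous martingale. Linear combinations of such products $\chi\chi'$ are dense in $L^1(\F_\infty)$, and Doob's inequality carries the claim to the limit.
\end{proof}

\subsection{The value of a shock}

For the rest of this appendix let $\eps>0$ and single out one shock, $Y=Y^j$ and $Z=Z^j$. Let $\bF'$ be generated by $\bF^0$ and the other shocks. Put
\[
\phi(u,y)=E[Z_u\mid Y_0=y]=\exp\bigl(\eps ye^{-\kappa u}-\tfrac12\eps^2e^{-2\kappa u}\bigr).
\]
For any $\bF'$-adapted revenue stream $f$, independence gives
\begin{equation}\label{R}
E_t\int_t^\infty Zf=R^f_t(Y_t),\qquad R^f_t(y):=E\Bigl[\int_t^\infty\phi(u-t,y)f_u\,du\Bigm|\F'_t\Bigr].
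\end{equation}

\begin{lemma}\label{lem:R}
If $f\geq0$, then $R^f$ has a version with the following properties, a.s.\ for all $t$ and $y$. It is continuous and nondecreasing in $y$, and strictly increasing if $f_t>0$. The map $t\mapsto R^f_t(y(t))$ is right-continuous for every continuous function $y(\cdot)$. Finally, $R^f_t(y)\geq e^{-\eps|y|-\eps^2/2}E_t\int_t^\infty f$.
\end{lemma}

\begin{proof}
For rational $y$ take the right-continuous optional projection. For $y<y'$,
\[
e^{-\eps|y|-\eps^2/2}\leq\phi(u,y)<\phi(u,y')\leq e^{\eps(y'-y)}\phi(u,y).
\]
The corresponding weak inequalities hold for $R^f$, simultaneously for all $t$ and all rational $y<y'$. The middle one is strict at every stopping time at which $f>0$, and hence on the whole set $\{f>0\}$ by the optional section theorem. These inequalities allow a continuous extension to real $y$, which has all the stated properties.
\end{proof}

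\subsection{Contagion}

In the next proposition, $\tau$ will be the date of the next investment and $[s,\lambda)$ a phase of first-mover advantage. $L$ will be the sum of what the laggards can each secure by investing alone, and $K$ a bound on their joint payoff when somebody invests.

\begin{proposition}\label{prop:cont}
Assume \ref{A1}. Let $s\geq0$, let $\rho\geq s$ be an $\bF'$-stopping time, and let $\vt\leq\tau$ be $\bG$-stopping times. Given finitely many right-continuous processes $X^l$ and revenue streams $f^l\geq0$, all $\bF'$-adapted, put
\[
\lambda=\rho\wedge\inf\bigl\{t\geq s:\min\nolimits_l\bigl(X^l_t+R^{f^l}_t(Y_t)\bigr)\leq0\bigr\}.
\]
Suppose that there are
\begin{enumerate}
\item right-continuous $\bF$-adapted processes $L$ and $K$ on $[s,\infty]$ with $\sup|L|,\sup|K|\in L^1$, which on $[s,\lambda)$ satisfy $L>K$ and are continuous except at news dates, and
\item an $\bF'$-adapted revenue stream $f$ with $f>0$ on $[s,\rho)$, and an integrable $\bF'$-adapted process $\Gamma\geq0$,
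\end{enumerate}
such that for all but countably many $t>s$ and all $B=A\cap\{\vt\leq s,\ t<\tau\wedge\lambda\}$ with $A\in\F_t$,
\begin{align}
E\bigl[\ind{B}(L_t-K_\tau)\bigr]&\leq0,\label{wait}\\
E\Bigl[\ind{B}\Bigl(\int_t^\infty Zf-\Gamma_t\Bigr)\Bigr]&\leq0.\label{share}
\end{align}
Then $C=\{\vt\leq s<\tau\wedge\lambda\}$ has probability zero.
\end{proposition}

\begin{proof}
Suppose $P[C]>0$.

\emph{Step 1: a boom can be reached.} We find a date $t>s$ outside the exceptional countable set such that $P[A\cap C]>0$ for
\[
A=\Bigl\{t<\lambda,\ \text{no news date lies in }(s,t],\ E_t\int_t^\infty Zf>\Gamma_t\Bigr\}\in\F_t.
\]
By continuity in $y$, there is a rational $y_0$ such that
\[
C_0=C\cap\{Y_s>y_0\}\cap\{X^l_s+R^{f^l}_s(y_0)>0\text{ for all }l\}
\]
has positive probability. Let $A'\in\F'_t$ be the event that $t<\rho$, that no news date lies in $(s,t]$, and that $X^l+R^{f^l}(y_0)>0$ on $[s,t]$ for all $l$. By right-continuity and \ref{A1}, $P[A'\cap C_0]>0$ for all $t$ close enough to $s$. Fix such a $t$ outside the exceptional set.

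The function $\Phi(y)=\int_0^1\phi(u,y)\,du$ increases to $\infty$. For $y\geq0$ and $v\in(0,1]$,
\[
\sup_{u\geq v}\frac{\phi(u,y)}{\Phi(y)}\leq\frac2v\exp\Bigl(\frac{\eps^2}2-\eps y\bigl(e^{-\kappa v/2}-e^{-\kappa v}\bigr)\Bigr),
\]
which tends to zero as $y\to\infty$. As $f$ is right-continuous, it follows that
\[
S(y):=\frac1{\Phi(y)}\int_t^\infty\phi(u-t,y)f_u\,du\longrightarrow f_t\quad\text{as }y\to\infty.
\]
Moreover, $\sup_{y\geq0}|S(y)|\leq\sup_{[t,t+1]}|f|+2e^{\eps^2/2}\int_0^\infty|f|$ is integrable. Hence $E[\inf_{y\geq y_1}S(y)\mid\F'_t]\to f_t$ a.s.\ as $y_1\to\infty$. Since $f_t>0$ on $A'$, there is a number $y_1>\max\{y_0,0\}$ such that
\[
A''=A'\cap\Bigl\{\Phi(y_1)\,E\bigl[\inf\nolimits_{y\geq y_1}S(y)\bigm|\F'_t\bigr]>\Gamma_t\Bigr\}
\]
satisfies $P[A''\cap C_0]>0$.

Given $\G_s\vee\F'_\infty$, the shock after $s$ is an Ornstein--Uhlenbeck process started at $Y_s$. On $C_0$, it therefore has positive conditional probability to stay above $y_0$ on $[s,t]$ and to end above $y_1$. If this happens on $A''$, then $A$ occurs, by Lemma \ref{lem:R} and \eqref{R}. Thus $P[A\cap C]>0$.

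\emph{Step 2: waiting may last until the boom.} For $v\geq s$ let $G_v=P[C\cap\{\tau>v\}\mid\F_\infty]$, in a nonincreasing and right-continuous version. As the private draws are independent of $\F_\infty$, $G$ is $\bF$-adapted. So $\zeta=\inf\{v\geq s:G_v=0\}$ is an $\bF$-stopping time, and $s<\tau\leq\zeta$ a.s.\ on $C$.

For rational $u\geq s$ let $\bar K_u=\sup\{K_w:u\wedge\zeta\leq w\leq\zeta\}$. This variable is integrable and $\F_\zeta$-measurable. For non-exceptional $v>u$, \eqref{wait} implies that on $\{v<\lambda\}$
\[
G_vL_v\leq E_v\bigl[\ind{C\cap\{\tau>v\}}K_\tau\bigr]\leq E_v\bigl[\ind{C\cap\{\tau>v\}}\bar K_u\bigr]=G_v\,E_v\bar K_u.
\]
Thus $L_v\leq E_v\bar K_u$ on $\{v<\lambda\wedge\zeta\}$. Outside one null set, this holds for all rational $u$ and all $v>u$ in a countable dense set.

Now consider a path in $A\cap\{s<\zeta\leq t\}$ and a rational $u\in(s,\zeta)$. As $\zeta$ is not a news date and $\zeta<\lambda$, the processes $L$, $K$ and $v\mapsto E_v\bar K_u$ are continuous at $\zeta$, the last by Lemma \ref{lem:reg}(iv). Letting $v\uparrow\zeta$ gives $L_\zeta\leq E[\bar K_u\mid\F_\zeta]=\bar K_u$. Letting $u\uparrow\zeta$ then gives $L_\zeta\leq K_\zeta$, which contradicts (i).

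Hence $\zeta>t$, that is $G_t>0$, a.s.\ on $A\cap C$. The event $B=A\cap C\cap\{\tau>t\}$ therefore has probability $E[\ind{A}G_t]>0$. It belongs to $\G_t$, and $E_t\int_t^\infty Zf>\Gamma_t$ on it. This contradicts \eqref{share}.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[{\bf Proof of Proposition \ref{prop:exist}}]
Lemma \ref{lem:reg}(i) gives time consistency and $\tau_k(T_{k-1})=T_k$. The payoffs follow from \eqref{U}, \eqref{V} and \eqref{W} by backward induction.

Consider a laggard $i$ in a subgame at $\vt$ with $k-1$ investments and $m=n-k+1\geq2$ laggards. Put
\[
\hat V(t)=\int_\vt^ta^i_{k-1}+V^i_k(t).
\]
On $[\vt,\tau_k(\vt)]$ the date $\tau_{k+1}(t)$ is constant. By \eqref{V}, $\hat V$ is there a martingale plus $\int_\vt^t(a^i_{k-1}-a^i_k)$, and thus a $\bG$-submartingale by \eqref{a}. If the continuation payoffs at the next investment date $\tau$ are $V^i_k$ and $W^i_k$, then firm $i$'s payoff is
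\begin{equation}\label{pay}
E\bigl[\hat V(\tau)+p^iD_k(\tau)\bigm|\G^{k-1}_\vt\bigr].
\end{equation}
As the other laggards plan $\tau_k(\vt)$, any plan of firm $i$ yields $\tau\leq\tau_k(\vt)$. Where $\tau<\tau_k(\vt)$, we have $D_k(\tau)\leq0$. Elsewhere $p^i\leq1/m$. By Lemma \ref{lem:reg}(iii), $p^iD_k(\tau)\leq D_k(\tau_k(\vt))/m$ in both cases. So the plan $\tau_k(\vt)$ maximizes both terms in \eqref{pay}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
For $j<n$ and $s\geq0$, single out the shock $Y=Y^j$ and put $\rho=\tau_{j+1}(s)$. The streams $h_{j+1},\dots,h_n$ do not involve $Y$, so $\rho$ is an $\bF'$-stopping time and $D_{j+1}$ is $\bF'$-adapted. As $h_j=h_{j+1}+Z\delta_j$, \eqref{D} and \eqref{R} give
\begin{equation}\label{rep}
D_j(t)=X_t+R^{f^1}_t(Y_t)\quad\text{for }t\in[s,\rho),
\end{equation}
where $f^1=\delta_j\ind{[0,\rho)}$, and where $X_t=E_t[\int_t^{\rho\vee t}h_{j+1}+c_jD_{j+1}(\rho)]$ is right-continuous and $\bF'$-adapted.

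\emph{Step 1: no indifference.} We show that a.s., for all $j<n$ and all rational $s\geq0$,
\begin{equation}\label{noties}
D_j<0\quad\text{on }[s,\tau_j(s)).
\end{equation}
Write $Y_v=e^{-\kappa(v-s)}Y_s+\tilde Y_v$ for $v\geq s$. Then $Y_s$ is independent of $\tilde Y$ and $\F'_\infty$ jointly. For rational $t\geq s$, let $y_t$ be the supremum of all rational $y$ such that
\[
X_v+R^{f^1}_v\bigl(e^{-\kappa(v-s)}y+\tilde Y_v\bigr)\leq0\quad\text{for all }v\in[s,t].
\]
As $y_t$ is independent of the normal variable $Y_s$, $P[Y_s=y_t]=0$. If \eqref{noties} fails, then there is a rational $t<\tau_j(s)\leq\rho$ such that $D_j\leq0$ on $[s,t]$, with equality somewhere. By \eqref{rep} and the strict monotonicity in Lemma \ref{lem:R}, this means $Y_s=y_t$. So \eqref{noties} holds.

\emph{Step 2: the last two investments are separated.} For $j=n-1$, we have $X=-O$ in \eqref{rep}. Lemma \ref{lem:R} then gives
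\[
D_{n-1}(t)\geq-O_t+e^{-\eps|Y_t|-\eps^2/2}\Lambda_t\quad\text{on }[s,\tau_n(s)).
\]
If $s<\tau_n(s)<\infty$, then $Y$ is bounded on this interval, and by \ref{A2} the right-hand side is positive somewhere on it. Apply this to all rational $s$ and use Lemma \ref{lem:reg}(i). We obtain that a.s.
\begin{equation}\label{sep}
\tau_{n-1}(t)<\tau_n(t)\quad\text{for all $t$ with }t<\tau_n(t)<\infty.
\end{equation}

\emph{Step 3: the induction hypothesis.} On a given path, call a date $t$ \emph{$k$-regular} if either $t=\infty$, or $t<\tau_n(t)$ and $D_j(t)<0$ for every $j\in\{k,\dots,n-1\}$ with $t<\tau_j(t)$. A $k$-regular date is $(k+1)$-regular. For $k<n$, a.s.,
\begin{equation}\label{regular}
\text{if $t$ is $k$-regular, then so is every }u\in[t,\tau_k(t)].
\end{equation}
To see this, let $u>t$ be finite. Then $\tau_j(u)=\tau_j(t)$ for all $j\geq k$, and $u<\tau_n(u)$ by \eqref{sep}. If $u<\tau_j(u)$ with $k\leq j<n$, then $D_j(u)<0$ by \eqref{noties} for a rational $s\in(t,u)$.

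Fix an equilibrium. We prove the following for $k=n,\dots,1$.
\begin{quote}
$(\mathrm H_k)$ In every subgame $(H,\vt)$ with $k-1$ investments, on the event that $\vt$ is $k$-regular, the next investment occurs at $\tau_k(\vt)$, laggards get $V^i_{k-1}(\vt)$, and investors get $W^i_{k-1}(\vt)$.
\end{quote}
This implies the theorem. Indeed, the date $0$ is $1$-regular by \eqref{noties} and $\tau_n(0)>0$. Then each $T_{k-1}$ is $k$-regular by \eqref{regular}.

$(\mathrm H_n)$ holds by the definition of $\tau_n$. Let $k<n$ and assume $(\mathrm H_{k+1})$. Fix a subgame at $\vt$ with $k-1$ investments. Let $J$ be the set of its $m=n-k+1\geq2$ laggards, let $\tau$ and $\Xi^i$ be as in \eqref{U}, and let $\Omega_0\in\G^{k-1}_\vt$ be the event that $\vt$ is $k$-regular.

\emph{Step 4: no delay.} We show that $\tau\leq\tau_k(\vt)$ a.s.\ on $\Omega_0$. Consider a path in $\Omega_0$ with $\tau>\tau_k(\vt)$, and let $j$ be the largest index with $\tau_j(\vt)=\tau_k(\vt)$. Then $k\leq j<n$ by \eqref{regular}, and $\tau_j(\vt)<\tau_{j+1}(\vt)$. By \eqref{tau} and right-continuity, there is a rational $s$ with
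\begin{equation}\label{bad}
\vt\leq s<\tau,\qquad s<\tau_{j+1}(s),\qquad D_j(s)>0.
\end{equation}
It thus suffices to show that \eqref{bad} has probability zero for fixed $j\in\{k,\dots,n-1\}$ and rational $s$. This is the event $C$ of Proposition \ref{prop:cont} for the representation \eqref{rep} and
\[
\lambda=\rho\wedge\inf\{t\geq s:D_j(t)\leq0\}.
\]
We verify the hypotheses of that proposition.

Let $t\in[s,\lambda)$. Then $\tau_l(t)=t$ for $l\leq j$, and $t<\tau_l(s)$ for $l>j$. By \eqref{noties}, $t$ is $(k+1)$-regular. So $(\mathrm H_{k+1})$ determines the payoffs after any investment in $[s,\lambda)$. Further, \eqref{D} and \eqref{W} give
\begin{equation}\label{cluster}
W^i_k=W^i_j\quad\text{and}\quad(m-1)D_k=(n-j)D_j>0\quad\text{on }[s,\lambda).
\end{equation}
On this interval $\tau_{j+1}(t)=\rho$, so $W^i_j$ and $D_j$ are martingales minus time integrals. By Lemma \ref{lem:reg}(iv), they are continuous there except at news dates.

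Put $\alpha=\sum_{i\in J}a^i_{k-1}$ and $\Pi_t=E_t\int_0^\infty(\sum_ia^i_0+\max_l|h_l|)$. The latter bounds every continuation payoff at $t$. Define
\[
L_t=\int_s^t\alpha+\sum_{i\in J}W^i_k(t),\qquad
K_t=\begin{cases}L_t-(m-1)D_k(t),&t<\lambda,\\ \int_s^t\alpha+m\Pi_t,&t\geq\lambda.\end{cases}
\]
These processes satisfy hypothesis (i). If $s<\tau<\lambda$, then one laggard gets $W^i_k(\tau)$ and the others get $V^i_k(\tau)$. Together with the bound $\Pi$, this shows that
\begin{equation}\label{Kbound}
\int_s^\tau\alpha+\sum_{i\in J}\Xi^i\leq K_\tau\quad\text{on }\{\tau>s\}.
\end{equation}

Now take $t>s$ with $P[\tau=t]=0$, an event $A\in\F_t$, and $B=A\cap\{\vt\leq s,\ t<\tau\wedge\lambda\}$. Firm $i\in J$ can replace its plan by $\tau^i\wedge t$ on $A\cap\{\vt\leq s,\ t<\lambda\}$. On $B$, it then invests alone at $t$. Outside $B$, a.s.\ nothing changes. As the deviation is not profitable,
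\begin{equation}\label{dev}
E\Bigl[\ind{B}\Bigl(W^i_k(t)-\int_t^\tau a^i_{k-1}-\Xi^i\Bigr)\Bigr]\leq0.
\end{equation}
Summing over $i\in J$ and using \eqref{Kbound} yields \eqref{wait}.

To obtain \eqref{share}, let $g=\sum_ia^i_0+|h_n|+\sum_{l\neq j}Z^l\delta_l$, which is $\bF'$-adapted. By \eqref{cluster}, on $\{t<\lambda\}$,
\[
W^i_k(t)\geq E_t\Bigl[\int_t^\rho Z\delta_j-\int_t^\infty g\Bigr].
\]
The premium $Z\delta_j$ is earned only by investors, and only while there are at most $j<n$ of them. At any time, at most $m-1$ firms in $J$ earn it. Whatever the strategies, the joint revenue of these firms is thus at most $mg+(m-1)Z\delta_j$. Summing \eqref{dev} over $i\in J$ with these two bounds yields \eqref{share} for
\[
f=m\,\delta_j\ind{[0,\rho)}-(m-1)\delta_j,\qquad\Gamma_t=2m\,E_t\int_t^\infty g.
\]
As $f=\delta_j>0$ on $[s,\rho)$, hypothesis (ii) holds as well. So \eqref{bad} has probability zero.

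\emph{Step 5: no premature investment, and payoffs.} By Step 4, \eqref{regular} and $(\mathrm H_{k+1})$, laggard $i$'s payoff on $\Omega_0$ is \eqref{pay}. Let it deviate to the plan $\tau_k(\vt)$ on $\Omega_0$. Denote the resulting investment date by $\tilde\tau$ and firm $i$'s probability to invest by $\tilde p^i$. Then $\tau\leq\tilde\tau\leq\tau_k(\vt)$, so \eqref{pay} applies again. Its first term does not decrease, as $\hat V$ is a submartingale. For the second term, we claim that
\[
\tilde p^iD_k(\tilde\tau)\geq p^iD_k(\tau).
\]
The left-hand side is nonnegative, because $\tilde p^i>0$ requires $\tilde\tau=\tau_k(\vt)$. Where $\tau<\tau_k(\vt)$, \eqref{regular} gives $D_k(\tau)<0$. So the claim holds there, strictly if $\tau^i=\tau$. Where $\tau=\tau_k(\vt)$, we have $\tilde\tau=\tau$ and $\tilde p^i\geq p^i$. So the claim holds there, too, strictly if $\tau^i>\tau$ and $D_k(\tau)>0$.

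In equilibrium, both strict cases must have probability zero for every $i\in J$. Hence $\tau=\tau_k(\vt)$ and $p^iD_k(\tau)=D_k(\tau)/m$ a.s.\ on $\Omega_0$. Now \eqref{pay} equals $V^i_{k-1}(\vt)$ by \eqref{V}. Investors get $W^i_{k-1}(\vt)$ by $(\mathrm H_{k+1})$ and \eqref{W}. This proves $(\mathrm H_k)$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:stable}}]
We show by backward induction that $T^\eps_k\to T^0_k$ and $D^\eps_k(T^\eps_k)\to D^0_k(T^0_k)$ in probability. This is trivial for $k=n$. Assume it for $k+1$ and put
\[
\chi^\eps=\int_0^{T^\eps_{k+1}}h^\eps_k+c_kD^\eps_{k+1}(T^\eps_{k+1}),\qquad\tilde D^\eps_t=E_t\chi^\eps-\int_0^th^\eps_k.
\]
The process $\tilde D^\eps$ is continuous on $[0,\infty]$ and equals $D^\eps_k$ on $[0,T^\eps_{k+1}]$. The variables $\chi^\eps$ converge to $\chi^0$ in probability and are bounded in $L^p$, so they converge in $L^1$. By Doob's inequality, $\tilde D^\eps\to\tilde D^0$ uniformly in probability.

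Every sequence $\eps\to0$ has a subsequence along which this convergence and that of $T^\eps_{k+1}$ hold a.s. If $u<T^0_k$, then $\max_{[0,u]}\tilde D^0<0$ and $u<T^0_{k+1}$, so eventually $T^\eps_k\geq u$. If $T^0_k<T^0_{k+1}$, then $\tilde D^0$ is positive at dates arbitrarily soon after $T^0_k$, so $\limsup T^\eps_k\leq T^0_k$. If $T^0_k=T^0_{k+1}$, the same follows from $T^\eps_k\leq T^\eps_{k+1}$. Thus $T^\eps_k\to T^0_k$, and $\tilde D^\eps(T^\eps_k)\to\tilde D^0(T^0_k)$ by uniform convergence and continuity.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:duo}}]
If $P[\tau=t]=0$, the deviation to $\tau^i\wedge t$ on $A\cap\{\vt\leq t\}$ changes firm $i$'s expected payoff by the left-hand side of \eqref{stable}. So equilibrium plans are $0$-stable.

Put $D^i=L^i-F^i-2\eta$. By right-continuity, it suffices to show for each rational $s$ that $\{\vt\leq s<\tau,\ D^1_s>0,\ D^2_s>0\}$ has probability zero. Let $\rho^i=\tau^i_F(s)$ and $\rho=\rho^1\wedge\rho^2$. On that event $L^i_s>M^i_s$ for both $i$, so $s<\rho$. On $[s,\rho)$ both reaction times are constant. Hence the $L^i$ and $F^i$ are continuous there except at news dates, and
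\[
D^i_t=X^i_t+R^{f^i}_t(Y_t),\qquad X^i=M^i-F^i-2\eta,\qquad f^i=\delta^i\ind{[0,\rho^j)}\quad(j\neq i).
\]
The event in question is thus the event $C$ of Proposition \ref{prop:cont}. Put
\[
L=L^1+L^2-2\eta,\qquad K=F^1+F^2+\max\{L^1-F^1,\,L^2-F^2,\,0\}.
\]
Both have integrable suprema by Doob's inequality, and $L-K=\min_iD^i>0$ on $[s,\lambda)$. Since $\Xi^1+\Xi^2\leq K_\tau$, adding \eqref{stable} for $i=1,2$ gives \eqref{wait}.

Let $\Pi_t=E_t\int_0^\infty\sum_i(|\pi^{0i}|+|\pi^{Fi}|+|\pi^{Bi}|)$. For $t\in[s,\lambda)$, and using $F^i\geq M^i$,
\[
L_t\geq-\Pi_t-2\eta+E_t\int_t^\infty Z(f^1+f^2),\qquad K_\tau\leq\Pi_\tau+E\Bigl[\int_\tau^\infty Z\max_i\delta^i\Bigm|\G_\tau\Bigr].
\]
So \eqref{wait} implies \eqref{share} with $f=f^1+f^2-\max_i\delta^i$ and $\Gamma=2\Pi+2\eta$. As $f=\min_i\delta^i>0$ on $[s,\rho)$, Proposition \ref{prop:cont} applies.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:myopic}}]
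For every $l$ and every stopping time $\nu\leq T_l$,
\begin{equation}\label{early}
E\int_\nu^{T_l}h_l\leq0.
\end{equation}
For $l=n$ this is the optimality of $T_n$. For $l<n$, \eqref{D} shows that the left-hand side equals $E[\ind{\nu<T_l}(D_l(\nu)-D_l(T_l))]$, which is nonpositive.

By \eqref{early}, replacing an arbitrary $\nu$ by $\nu\vee T_k$ does not lower $E\int_\nu^\infty h_k$. Neither does replacing it by $\nu\wedge T_n$, because $h_k\geq h_n$ and $T_n$ is optimal for $h_n$. So assume $T_k\leq\nu\leq T_n$.

Let $N_u=\#\{l:T_l\leq u\}$ and $T_0=0$. Applying \eqref{early} to $(\nu\vee T_{l-1})\wedge T_l$ and summing over $l$ gives $E\int_\nu^{T_n}h_{N_u+1}(u)\,du\leq0$. By \eqref{D}, Lemma \ref{lem:reg}(iii) and $c_l\leq1$,
\[
E\int_{T_k}^{T_n}h_{N_u}(u)\,du=\sum_{l=k}^{n-1}E\bigl[D_l(T_l)-c_lD_{l+1}(T_{l+1})\bigr]\geq0.
\]
As $h_k\geq h_{N_u}$ from $T_k$ on, these two inequalities yield
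\[
E\int_{T_k}^\nu h_k\geq E\int_{T_k}^\nu h_{N_u}\geq-E\int_\nu^{T_n}h_{N_u}\geq-E\int_\nu^{T_n}(h_{N_u}-h_{N_u+1})\geq-\Delta.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:limit}}]
We have $\sum_j\delta_j^2\leq(h(\cdot,0)-h(\cdot,1))\max_j\delta_j$. By continuity in $q$ and dominated convergence, $e_n:=E\int_0^\infty(\sum_j\delta_j^2)^{1/2}\to0$. Given $\F^0_\infty$, the $Z^j_t$ are independent with mean one and second moment $e^{\eps^2}$. Jensen's inequality thus gives
\[
E\int_0^\infty\bigl|h_k-h(\cdot,k/n)\bigr|\leq e^{\eps^2/2}e_n\quad\text{and}\quad\Delta\leq e^{\eps^2/2}e_n.
\]
Fix rationals $0<q'<q<q''<1$. Let $k_n=\lceil qn\rceil$, and let $\nu_n$ be the date of the $k_n$-th investment among $n$ firms. Then $E\int_0^\infty|h_{k_n}-h(\cdot,q)|\to0$. By Lemma \ref{lem:myopic}, $\nu_n$ maximizes $E\int_\nu^\infty h(\cdot,q)$ up to an error $o(1)$.

Comparing $\nu_n$ with $\nu_n\vee T^*(q')$, and $T^*(q')$ with $\nu_n\wedge T^*(q')$, gives
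\[
E\int_0^\infty\ind{\nu_n\leq t<T^*(q')}h(t,q)\,dt\geq-o(1),\qquad E\int_0^\infty\ind{\nu_n\leq t<T^*(q')}h(t,q')\,dt\leq0.
\]
As $h(\cdot,q')-h(\cdot,q)>0$, the $P\otimes dt$-measure of $\{\nu_n\leq t<T^*(q')\}$ in $\Omega\times[0,T]$ tends to zero. Symmetrically, so does that of $\{T^*(q'')\leq t<\nu_n\}$. The same comparison with $T^*(q)$ in place of $\nu_n$ shows that $T^*$ is a.s.\ nondecreasing on the rationals.

It follows that the measures of $\{N^n_t\geq k_n,\ Q_t<q'\}$ and $\{N^n_t<k_n,\ Q_t>q''\}$ tend to zero. Applying this to consecutive points of an arbitrarily fine finite grid shows that $N^n/n\to Q$ in measure, and hence in $L^1$. The last claim follows from Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:folk}}]
We drop the index $i$. Call a history with $k-1$ investments \emph{compliant} if $k-1\leq(1-b)n$ and, for each $l<k$, the $l$-th investment was made at a state of at least $\bar x_l$. After a compliant history, all laggards plan the first date $\bar\tau_k(\vt)\geq\vt$ at which $x\geq\bar x_k$. After any other history, they play the preemption equilibrium. These strategies are time consistent. They generate the stated dates, because all laggards invest at once when $x\geq x^*(1)$. By Proposition \ref{prop:exist}, only compliant histories with $k<n$ need to be checked.

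Let $\bar V_{k-1}$ be a laggard's payoff after such a history, and let $\bar D_k$ be the first-mover advantage at $\bar\tau_k$. If $k>(1-b)n$, then $\bar D_k=0$. Otherwise $\bar D_k$ obeys \eqref{D} with $\bar\tau_{k+1}$ and $\bar D_{k+1}$. At states $x\geq\bar x_k\geq x^*(k/n)$ it is optimal to start $h_k$ at once, so its integral up to any stopping time has nonnegative expectation. By induction, $\bar D_k\geq0$. No firm therefore gains by abstaining at $\bar\tau_k$.

It remains to show that investing earlier does not pay, that is, $W_k(t)\leq\bar V_{k-1}(t)$ when $x_t<\bar x_k$. Let $\bar N_u$ and $N_u$ be the numbers of investors at $u\geq t$ without and with this deviation. By \eqref{bounds}, $N_u\geq\bar N_u$. Let $j=N_t$, so that $k\leq j<n$ and $x_t<\hat x_{j+1}$. Write $\tau_n=\tau_n(t)$. As $\bar D_l\geq0$, and as $D_l=0$ at $\hat x_l$ for all $l$,
\begin{align*}
\bar V_{k-1}(t)&\geq E_t\Bigl[\int_t^{\tau_n}a_{\bar N_u}(u)\,du+W_n(\tau_n)\Bigr],\\
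W_k(t)=W_j(t)&=D_j(t)+E_t\Bigl[\int_t^{\tau_n}a_{N_u}(u)\,du+W_n(\tau_n)\Bigr].
\end{align*}
So it suffices that
\begin{equation}\label{deter}
D_j(t)\leq\gamma\,E_t\int_t^{\tau_n}e^{-ru}x_u\,\frac{N_u-\bar N_u}{n}\,du.
\end{equation}
If $x_t\leq\underline x$, then $D_j(t)<0$ by \eqref{Dgbm} and \eqref{bounds}, and \eqref{deter} holds. So let $x_t>\underline x$.

We have $D_j(t)=E_t\int_t^{\tau_{j+1}(t)}h_j$ and, as in \eqref{early}, $E_t\int_t^{\tau_{j+1}(t)}h_{j+1}\leq0$. With $\Psi$ from \eqref{Psi}, this gives
\[
D_j(t)\leq\omega_ne^{-rt}\Psi(x_t),\qquad\omega_n:=\max_{l<n}\Bigl(d\bigl(\tfrac ln\bigr)-d\bigl(\tfrac{l+1}n\bigr)\Bigr)\to0.
\]
Next let $x'=x^*(1-b/2)<x^*(1)$ and $n\geq4/b$. From the first date $u\geq t$ with $x_u\geq x'$ until $\tau_n$, we have $N_u\geq\lfloor(1-b/2)n\rfloor$ and $\bar N_u\leq(1-b)n$, so $N_u-\bar N_u\geq bn/4$. The right-hand side of \eqref{deter} is therefore at least $\frac14\gamma b\,e^{-rt}\tilde\Psi(x_t)$, where $\tilde\Psi=\Psi$ on $[x',x^*(1))$ and $\tilde\Psi(x)=(x/x')^\beta\Psi(x')$ for $x<x'$. On $[\underline x,x^*(1))$, the ratio $\tilde\Psi/\Psi$ has a lower bound $c>0$ that depends neither on $n$ nor on the thresholds $\bar x_l$. Thus \eqref{deter} holds as soon as $\omega_n\leq\gamma bc/4$.
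\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Argenziano and Schmidt-Dengler(2014)]{ASD14}
Argenziano, R. and P. Schmidt-Dengler (2014). Clustering in $N$-player preemption games. \emph{J. Eur. Econ. Assoc.} 12, 368--396.

\bibitem[Back and Paulsen(2009)]{BP09}
Back, K. and D. Paulsen (2009). Open-loop equilibria and perfect competition in option exercise games. \emph{Rev. Financ. Stud.} 22, 4531--4552.

\bibitem[Baldursson and Karatzas(1997)]{BK97}
Baldursson, F.~M. and I. Karatzas (1997). Irreversible investment and industry equilibrium. \emph{Finance Stoch.} 1, 69--89.

\bibitem[Bouis et~al.(2009)]{BHK09}
Bouis, R., K.~J.~M. Huisman and P.~M. Kort (2009). Investment in oligopoly under uncertainty: The accordion effect. \emph{Int. J. Ind. Organ.} 27, 320--331.

\bibitem[Boyer et~al.(2012)]{BLM12}
Boyer, M., P. Lasserre and M. Moreaux (2012). A dynamic duopoly investment game without commitment under uncertain market expansion. \emph{Int. J. Ind. Organ.} 30, 663--681.

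\bibitem[Burdzy et~al.(2001)]{BFP01}
Burdzy, K., D.~M. Frankel and A. Pauzner (2001). Fast equilibrium selection by rational players living in a changing world. \emph{Econometrica} 69, 163--189.

\bibitem[Carlsson and van Damme(1993)]{CvD93}
Carlsson, H. and E. van Damme (1993). Global games and equilibrium selection. \emph{Econometrica} 61, 989--1018.

\bibitem[Christensen and Oli\'u(2026)]{CO26}
Christensen, S. and F. Oli\'u (2026). Symmetric multiplayer preemption games for diffusions with absolutely continuous and singular stopping. arXiv:2612.01589.

\bibitem[Dellacherie and Meyer(1982)]{DM82}
Dellacherie, C. and P.-A. Meyer (1982). \emph{Probabilities and Potential B}. North-Holland.

\bibitem[Frankel and Pauzner(2000)]{FP00}
Frankel, D. and A. Pauzner (2000). Resolving indeterminacy in dynamic settings: The role of shocks. \emph{Q. J. Econ.} 115, 285--304.

\bibitem[Fudenberg and Tirole(1985)]{FT85}
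Fudenberg, D. and J. Tirole (1985). Preemption and rent equalization in the adoption of new technology. \emph{Rev. Econ. Stud.} 52, 383--401.

\bibitem[Grenadier(1996)]{Grenadier96}
Grenadier, S.~R. (1996). The strategic exercise of options: Development cascades and overbuilding in real estate markets. \emph{J. Finance} 51, 1653--1679.

\bibitem[Grenadier(2002)]{Grenadier02}
Grenadier, S.~R. (2002). Option exercise games: An application to the equilibrium investment strategies of firms. \emph{Rev. Financ. Stud.} 15, 691--721.

\bibitem[Leahy(1993)]{Leahy93}
Leahy, J.~V. (1993). Investment in competitive equilibrium: The optimality of myopic behavior. \emph{Q. J. Econ.} 108, 1105--1133.

\bibitem[Pawlina and Kort(2006)]{PK06}
Pawlina, G. and P.~M. Kort (2006). Real options in an asymmetric duopoly: Who benefits from your competitive disadvantage? \emph{J. Econ. Manag. Strategy} 15, 1--35.

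\bibitem[Riedel and Steg(2017)]{RS17}
Riedel, F. and J.-H. Steg (2017). Subgame-perfect equilibria in stochastic timing games. \emph{J. Math. Econ.} 72, 36--50.

\bibitem[Rossetto(2025)]{Rossetto25}
Rossetto, S. (2025). To preempt or not to preempt? Clustering vs.\ single entry in an oligopoly. Working paper, Toulouse School of Economics.

\bibitem[Rubinstein(1989)]{Rubinstein89}
Rubinstein, A. (1989). The electronic mail game: Strategic behavior under ``almost common knowledge''. \emph{Am. Econ. Rev.} 79, 385--391.

\bibitem[Steg(2012)]{Steg12}
Steg, J.-H. (2012). Irreversible investment in oligopoly. \emph{Finance Stoch.} 16, 207--224.

\bibitem[Steg(2018a)]{Steg18a}
Steg, J.-H. (2018a). Preemptive investment under uncertainty. \emph{Games Econ. Behav.} 110, 90--119. Numbered results refer to arXiv:1511.03863, version of May 28, 2016.

\bibitem[Steg(2018b)]{Steg18b}
Steg, J.-H. (2018b). Symmetric equilibria in stochastic timing games. arXiv:1507.04797.

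\bibitem[Weeds(2002)]{Weeds02}
Weeds, H. (2002). Strategic delay in a real options model of R\&D competition. \emph{Rev. Econ. Stud.} 69, 729--747.

\end{thebibliography}
\end{document}
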